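# EXACT MINIMAX CONSTANTS OVER FINITE CLASS PAIRS FOR BOUNDED PARTIALLY LINEAR MODELS: A FORMULA AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimax risk for a bounded partially linear coefficient, with approximation budgets $a,b$ and stochastic budgets $s,t$, is known up to constant factors. We ask how far the constant can be lowered when the stochastic budgets bound the log-cardinalities of two finite classes. Suppose that the variance bound $v_-$ lies strictly inside the envelope, the budgets tend to zero, and the nuisance error dominates $\sqrt{\log N/N}$ at sample size $N$. We prove the lower bound $(1-o(1))F/v_-$, where $F$ is an explicit minimum over two variables.

This constant is exact whenever $a^2/t^2+b^2/s^2\ge 1/2$, and whenever the class with the smaller stochastic budget is correctly specified. For all other budgets it is correct within a factor $2/\sqrt3$. The upper bounds hold, to any prescribed relative accuracy, for a rule that uses neither approximation budget.

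Some restriction is necessary. For $a=b$, $s=t$ and each fixed ratio $0<a/s<1/\sqrt5$, we construct class pairs with a strictly larger constant. The exact value there remains open, and our rule is not claimed to be computationally efficient.

## 1 INTRODUCTION

Anonymous (2026) and Hu & Simchi-Levi (2026) show that the worst-pair risk for a partially linear coefficient has order

$$N^{-1/2}+(s\wedge t)^2+s(b\wedge s)+t(a\wedge t)+ab. \tag{1}$$

The TAME estimator of Gu (2026) attains this order, and Anonymous (2026) attains it without budget inputs. Each nuisance term in (1) comes from a separate testing experiment. Neither these lower bounds nor the upper bounds identify the constant. They therefore leave open how the four sources of bias combine, and how much a better estimator could gain.

We answer this question for finite classes over a large explicit range of budgets. The least favorable model runs all four mechanisms at once and divides the budgets among them. Its value $F$ includes the following cases.

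| Budgets | $F$ |
|---|---|
| $s=t=0$ | $ab$ |
| $a=b=0$ | $(s\wedge t)^2/2$ |
| $a=t=0$ | $b\sqrt{s^2-b^2}$ if $2b^2\le s^2$, and $s^2/2$ otherwise |
| $a=b=s=t$ | $\frac{1+\sqrt5}{2}\,a^2$ |

In every row the risk is $(1+o(1))F/v_-$, provided $v_-$ is strictly inside the envelope, the budgets tend to zero, and $F\gg\sqrt{\log N/N}$. For two correctly specified classes, this says that each nat in the smaller log-cardinality costs $B_0^2/(v_-N)$, where $B_0$ is the envelope.

Our upper bound uses a new rule, which adapts to $a$ and $b$ without losing the constant (Section 5). It rests on a quadratic identity that bounds the bias by the information the data carry about each class separately and about the two jointly.

One might expect the four mechanisms to give the exact constant everywhere. Section 6 disproves this. When both classes are nearly correct, they can be coupled in a way that costs less than sharing a dictionary index.

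## 2 EXPERIMENT AND CARDINALITY CERTIFICATES

We use the model of Anonymous (2026). The covariate space $\mathcal X$ is an infinite standard Borel space. We observe $N\ge2$ iid copies of $(X,T,Y)$ with

$$T=\pi_0(X)+u,\qquad Y=\beta_0T+\mu_0(X)+\varepsilon,\qquad \mathbb E(u\mid X)=\mathbb E(\varepsilon\mid X,T)=0.$$

The variables $T,Y,\mu_0(X),\pi_0(X),u,\varepsilon$ are bounded by $B_0$ in absolute value. Also $|\beta_0|\le3$ and $\mathbb Eu^2\in[v_-,v_+]$. Throughout, $0<v_-<B_0^2$.

A public pair $\Gamma=(\mathcal G_\mu,\mathcal G_\pi)$ consists of two nonempty finite sets of Borel functions bounded by $B_{\mathcal G}>0$. Write $\rho=(B_0,B_{\mathcal G},v_-,v_+)$. The certificates are

$$\min_{g\in\mathcal G_\mu}\|g-\mu_0\|_2\le a,\quad \min_{h\in\mathcal G_\pi}\|h-\pi_0\|_2\le b,\quad \log|\math𝒢_\mu|\le\frac{Ns^2}{2B_0^2},\quad \log|\mathcal G_\pi|\le\frac{Nt^2}{2B_0^2},$$

with norms in $L_2(P_X)$. The last two replace the localized Rademacher certificates of the earlier work. They imply those certificates up to constant factors in $s,t$. Up to the same kind of factors, they hold for the finite dictionaries used in that work.

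Define
$$R_N=\sup_\Gamma\ \inf_{\widehat\beta}\ \sup_P\ \mathbb E_P|\widehat\beta-\beta(P)|,$$
where $\Gamma$ and $P$ satisfy the certificates and the Borel rule $\widehat\beta$ knows $\Gamma$.

## 3 EXACT CONSTANT AND ITS RANGE

For $(p,r)\in[0,1]^2$ put $k=p^2+pr+r^2-1$ and
$$\Psi(p,r)=\tfrac12\left\{ps^2+rt^2+(p^{-1}-p)b^2+(r^{-1}-r)a^2\right\},$$
with $\infty\cdot0=0$. Define
$$\mathcal D=\{p+r\ge1,\ k\le p^2r^2\},\qquad \mathcal D^+=\{0\le k\le p^2r^2\}\subset\mathcal D,$$
$$F=\min_{\mathcal D}\Psi,\qquad F^+=\min_{\mathcal D^+}\Psi.$$

**Theorem 1 (Exact constant).** *For every $\delta>0$ there are $c,C>0$, depending only on $(\rho,\delta)$, such that for all $N\ge2$ and $a,s,b,t\in[0,c]$,*
$$(1-\delta)\frac F{v_-}-\frac CN\ \le\ R_N\ \le\ (1+\delta)\frac{F^+}{v_-}+C\sqrt{\frac{\log N}N}.$$
*Always $F\le F^+\le(2/\sqrt3)F$. Moreover $F^+=F$ in each of the following cases:*

1. *$2(a^2s^2+b^2t^2)\ge s^2t^2$;*
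2. *$a=0$ and $s\le t$, or $b=0$ and $t\le s$.*

*Hence $R_N\sim F/v_-$ along any sequence in these cases for which the budgets tend to zero and $F\sqrt{N/\log N}\to\infty$.*

The budgets may vanish at different rates. Case 1 holds as soon as $4ab\ge st$, or $\sqrt2\,b\ge s$, or $\sqrt2\,a\ge t$.

The next lemma explains the formula. Appendix A proves it, together with the comparisons between $F$ and $F^+$.

**Lemma 2 (Allocation form).** *$F$ is the maximum of $\sum_{j=0}^3\alpha_j\gamma_j$ over $\alpha_j,\gamma_j\ge0$ such that, with $\mathcal E_j=\alpha_j^2+\gamma_j^2$,*
$$\mathcal E_0+\mathcal E_1\le s^2,\qquad \mathcal E_0+\mathcal E_2\le t^2,\qquad \alpha_2^2+\alpha_3^2\le a^2,\qquad \gamma_1^2+\gamma_3^2\le b^2.$$

The four products correspond, in order, to the four nuisance terms in (1).

**Normalization.** In all proofs we divide $T$, $Y$, all functions and all budgets by $B_0$. This leaves $\beta_0$ and $F/v_-$ unchanged. Thus $B_0=1$, and we write $v=v_-\in(0,1)$.

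## 4 SIMULTANEOUS LOWER BOUNDS

**The channel.** Fix a small $\eta\le B_{\mathcal G}$ and put $L=1-\eta$. Embed a finite sign cube and one extra point in $\mathcal X$. All functions vanish off the cube. With probability $1-\omega$, $X$ is the extra point and $T=Y=0$. Otherwise $X$ is uniform on the cube, and we call the observation *active*.

Let $\bar\mu,\bar\pi$ be odd functions on the cube, bounded by $\eta$. Put $\Delta=\mathbb E\bar\mu\bar\pi$, where expectations of such functions refer to the uniform law on the cube. Under label $\ell\in\{\pm1\}$, an active observation has $(T,Y)=L(\sigma,\tau)$. Given $X$, the signs $(\sigma,\tau)$ have density
$$\Lambda=(1+\sigma\bar\pi)\{1+\ell\tau(\bar\mu-\Delta\sigma)\}=1+\sigma\bar\pi+\ell\tau(\bar\mu-\Delta\bar\pi)+\ell\sigma\tau(\bar\mu\bar\pi-\Delta) \tag{2}$$
relative to uniform signs.

This is a partially linear model with $\pi_0=L\bar\pi$, $\mu_0=\ell L\bar\mu$ and $\beta_0=-\ell\Delta$. Both residuals are at most $L(1+\eta+\eta^2)\le1$ in absolute value. The choice
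$$\omega=\frac v{L^2(1-\mathbb E\bar\pi^2)}\le\frac v{1-3\eta}<1$$
gives $\mathbb Eu^2=v$ exactly.

Let $Q$ be the law with $\Lambda$ replaced by one. By (2), averaging $\Lambda$ over the cube gives one. Suppose that for each label some mixture of $N$-sample laws lies within total variation $\eta'$ of $Q^N$, and that all components have the same $\Delta$ and $\omega$. Since $|z-\Delta|+|z+\Delta|\ge2\Delta$ for all $z$, every rule then has maximal risk at least
$$(1-2\eta')\Delta. \tag{3}$$

**Covering.** An untruncated second moment would lose a factor two in the log-cardinality. We use the following soft-covering bound, in the tradition of Wyner (1975), Han & Verdú (1993) and Steinberg (1998).

**Lemma 3 (Product covering).** *Let $W$ and $(W_j)_{j\in\mathcal I}$ be independent, with $\mathcal I$ finite. Let $f\ge0$ be a function of them with $\mathbb E(f\mid W)=1$, and let $\mathbb P_f$ be the law with density $f$. Take $M_j$ independent copies of each $W_j$, and let $\bar f$ be the average of $f$ over all combinations of copies. Put $f_S=\mathbb E(f\mid W,(W_j)_{j\in S})$ and $M_S=\prod_{j\in S}M_j$. Then, for $\vartheta>0$,*
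$$\mathbb E|\bar f-1|\le2\,\mathbb P_f\{f_S>\vartheta M_S\text{ for some }S\ne\emptyset\}+\sqrt{2^{|\mathcal I|}\vartheta}.$$

*Proof.* Let $\tilde f$ equal $f$ off the displayed event and zero on it. Replacing $f$ by $\tilde f$ changes the average, and also its conditional mean given $W$, by the displayed probability in $L_1$.

Consider two terms of the truncated average whose indices agree exactly on $S$. If $S=\emptyset$, they are independent given $W$. Otherwise their expected product is
$$\mathbb E\tilde f_S^2\le\mathbb E\big[f_S^2\,\mathbf 1\{f_S\le\vartheta M_S\}\big]\le\vartheta M_S,$$
and such pairs form a fraction at most $1/M_S$ of all pairs. The expected conditional variance of the truncated average is therefore at most $2^{|\mathcal I|}\vartheta$. Cauchy–Schwarz completes the proof. ∎

**Proof of the lower bound in Theorem 1.** Take a maximizer in Lemma 2. Set to zero every component with $\mathcal E_j<C_1/N$, where $C_1=C_1(\eta)$ is large. This lowers the objective by at most $2C_1/N$.

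For each remaining component, give the cube $M_j=\lfloor\frac12e^{N\mathcal E_j/2}\rfloor$ coordinates $x_{j,1},\dots,x_{j,M_j}$. Draw independent uniform indices $J_j\le M_j$ and put
$$\bar\mu=\lambda\sum_j\alpha_jx_{j,J_j},\qquad \bar\pi=\lambda\sum_j\gamma_jx_{j,J_j},\qquad \lambda^2=\frac{1-C_0\eta}v.$$
Here $C_0$ is a large absolute constant, so $\omega\lambda^2\le1$. Both functions are bounded by $\eta$ when $c$ is small. Publish
$$\mathcal G_\mu=\{\pm L\lambda(\alpha_0x_{0,i}+\alpha_1x_{1,i'})\}_{i,i'},\qquad \mathcal G_\pi=\{L\lambda(\gamma_0x_{0,i}+\gamma_2x_{2,i'})\}_{i,i'},$$
omitting the discarded components. The constraints of Lemma 2 give all four certificates.

Apply Lemma 3 under $Q^N$. Let $W$ contain the activity indicators and the signs $(\sigma_i,\tau_i)$. Let $W_j$ contain the $N$ values of one coordinate from block $j$, with dummy signs for inactive observations. Let $f$ be the product of the densities (2) over active observations. Then $\bar f$ is the likelihood ratio of the mixture.

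The function $f_S$ is a product of factors
$$\Lambda_S=1+\sigma\bar\pi_S+\ell\tau(\bar\mu_S-\Delta\bar\pi_S)+\ell\sigma\tau(\bar\mu_S\bar\pi_S-\mathbb E\bar\mu_S\bar\pi_S),$$
where the subscript restricts the sums to $S$. With $\mathcal E_S=\sum_{j\in S}\mathcal E_j$,
$$|\Lambda_S-1|\le C\eta,\qquad \mathbb E(\Lambda_S-1)^2\le(1+C\eta)\lambda^2\mathcal E_S.$$
Expand $(1+y)\log(1+y)=y+y^2/2+O(|y|^3)$. Under $\mathbb P_f$, the variable $\log f_S$ is a sum of $N$ iid terms. For large $C_0$, each has mean at most $(1-2\eta)\mathcal E_S/2$ and variance at most $C\mathcal E_S$. Hence
$$\mathbb P_f\{\log f_S>(1-\eta)N\mathcal E_S/2\}\le C/(\eta^2C_1).$$

Since $M_S\ge4^{-4}e^{N\mathcal E_S/2}$, we may take $\vartheta=4^4e^{-\eta C_1/2}$. For large $C_1$, both mixtures are within $\eta$ of $Q^N$. Now (3) gives
$$R_N\ge(1-2\eta)\lambda^2(F-2C_1/N).$$
Choose $\eta$ small in terms of $\delta$. ∎

## 5 THE UPPER BOUND WITHOUT APPROXIMATION INPUTS

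Let $a(P),b(P)$ be the actual approximation errors under $P$, and let $F^+(P)$ be $F^+$ evaluated at them.

**Theorem 4 (Adaptation at the level of constants).** *For every $\delta>0$ there are $c,C>0$, depending only on $(\rho,\delta)$, with the following property. For every $N\ge2$ and every finite pair with $s,t\le c$, one Borel rule satisfies*
$$\mathbb E_P|\widehat\beta-\beta(P)|\le(1+\delta)F^+(P)/v_-+C\sqrt{\log N/N}$$
*simultaneously for all model laws with $a(P),b(P)\le c$.*

This implies the upper bound in Theorem 1, because $F^+$ is nondecreasing in each budget. The constant comes from the following inequality.

**Lemma 5 (Quadratic certificate).** *Let $(p,r)\in\mathcal D^+$ with $pr>0$. Put $\kappa=r^{-1}-r$, $\kappa'=p^{-1}-p$ and $\zeta=k/(p+r)$. Then $0\le\zeta\le p\wedge r$. For real $\mu,\pi,g,h$, set*
$$w_1=g\,(1,p),\qquad w_2=h\,(r,1),\qquad D(w)=2\langle w,(\mu,\pi)\rangle-|w|^2.$$
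*Then*
$$2\mu\pi\le(p-\zeta)D(w_1)+(r-\zeta)D(w_2)+\zeta D(w_1+w_2)+\kappa(\mu-g)^2+\kappa'(\pi-h)^2.$$

*Proof.* The bounds on $\zeta$ follow from $k\ge0$ and $p,r\le1$. Note that $D(w_1+w_2)=D(w_1)+D(w_2)-2(p+r)gh$. Put $x=\mu-g-rh$ and $y=\pi-h-pg$. Expanding shows that the right side minus the left side equals
$$\kappa x^2-2xy+\kappa'y^2.$$
This is nonnegative, because $k\le p^2r^2$ is equivalent to $\kappa\kappa'\ge1$. ∎

**Proof of Theorem 4.** Clip all class elements to $[-1,1]$. Fix a small $\eta$. We may assume $N$ is large in terms of $\eta$, since $C$ absorbs the other cases.

**Reduction to a prior.** Round $T$, $Y$ and every class evaluation at $X$ to a grid of mesh $N^{-2}$ in $[-1,1]$. Write $\tilde Z=(\tilde X,\tilde T,\tilde Y)$ for the result. Rules based on the rounded sample, with values in $[-3,3]$, form a finite-dimensional cube. Each risk is convex and continuous on this cube.

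By compactness it suffices to treat finitely many laws at a time. By the minimax theorem it then suffices, for each finitely supported prior on laws, to find a rule whose average risk is at most the average of the claimed bounds. Fix such a prior. From now on $P$ is random, and $J_1,J_2$ are the indices of its best approximants in the two classes.

We give each law a label $\mathsf B=(\bar\beta,p,r)$, taking at most $N^C$ values, such that
$$|\bar\beta-\beta_0|\le1/N,\qquad (p,r)\in\mathcal D^+\cap[1/N,1]^2,\qquad \Psi(p,r)\le F^+(P)+C/N.$$
To see that this is possible, consider a minimizer with $r<1/N$. It has $p>1-1/N$. Moving it to the point with $r=1/N$ and $k=0$ increases $\Psi$ by $O(1/N)$ at most. The case $p<1/N$ is symmetric. On $\mathcal D^+\cap[1/N,1]^2$ the function $\Psi$ is $O(N^2)$-Lipschitz, so an $N^{-3}$-net suffices.

Let $\mathcal F_i$ be generated by $(\tilde Z_{<i},\tilde X_i)$, and let $\mathcal H_i$ be generated by these and $\mathsf B$. Put
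$$\theta_i=(\mu_0(X_i),\pi_0(X_i)),\qquad \xi_i=(\varepsilon_i,u_i),\qquad V_i=(\tilde Y_i-\bar\beta\tilde T_i,\ \tilde T_i)=\theta_i+\xi_i+O(1/N).$$
Given $P$, $X_i$ and the past, $\xi_i$ is centered and has uncorrelated coordinates. Applying Hoeffding's lemma first to $\varepsilon_i$ and then to $u_i$ gives $\mathbb Ee^{\langle z,\xi_i\rangle}\le e^{|z|^2/2}$ under the same conditioning.

Let $c_i$ be the covariance of the two coordinates of $V_i$ given $\mathcal H_i$. Up to $O(1/N)$, it equals the corresponding covariance for $\theta_i$. Let $G_i$ be the indicator that $\operatorname{tr}\operatorname{Cov}(\theta_i\mid\mathcal H_i)\le\eta^2$.

**Bounding the bias by information.** Condition on $\mathcal H_i$, assume $G_i=1$, and let $V^\circ$ be $V_i$ minus its conditional mean. We claim that
$$\mathbb Ee^{\langle z,V^\circ\rangle}\le e^{(1+C\eta)|z|^2/2}\qquad(z\in\mathbb R^2). \tag{4}$$
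Since $|V^\circ|\le9$, this is immediate for $|z|\ge18$. For smaller $z$, put $\psi(y)=e^y-1-y$. Both $V^\circ$ and $\xi_i$ are centered and bounded, and $\mathbb E|V^\circ-\xi_i|\le2\eta$. Therefore
$$\mathbb Ee^{\langle z,V^\circ\rangle}-\mathbb Ee^{\langle z,\xi_i\rangle}=\mathbb E\{\psi(\langle z,V^\circ\rangle)-\psi(\langle z,\xi_i\rangle)\}\le C\eta|z|^2,$$
which proves (4).

Let $J$ be $J_1$, $J_2$ or $(J_1,J_2)$. Write $I_i(J)$ for the mutual information between $J$ and $V_i$ under this conditional law. For a function $w$ of $J$ bounded by an absolute constant, apply the Donsker–Varadhan inequality and (4) with $z=w/(1+C\eta)$. This gives
$$\mathbb E\{2\langle w,\theta_i-\mathbb E\theta_i\rangle-|w|^2\}\le2(1+C\eta)I_i(J)+C/N.$$

Let $g_i,h_i$ be the rounded values of the two best approximants at $X_i$. Given $\mathcal H_i$, they are functions of $J_1$ and $J_2$ respectively. Apply Lemma 5 to $\mu_0(X_i),\pi_0(X_i),g_i,h_i$, each centered at its conditional mean. Apply it again with the treatment coordinate negated. Together these give
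$$\begin{aligned}G_i|c_i|\le{}&(1+C\eta)\{(p-\zeta)I_i(J_1)+(r-\zeta)I_i(J_2)+\zeta I_i(J_1,J_2)\}\\&+\tfrac12\mathbb E\{\kappa(\mu_0(X_i)-g_i)^2+\kappa'(\pi_0(X_i)-h_i)^2\mid\mathcal H_i\}+C/N.\end{aligned}$$

Given $\mathsf B$, the chain rule bounds the expected sum of the $I_i(J)$ by the logarithm of the number of values of $J$. The expected sum of the first braces is thus at most $N(ps^2+rt^2)/2$. Rounding changes the second line by $O(1/N)$, because $\kappa,\kappa'\le N$. Hence
$$\mathbb E\,\frac1N\sum_iG_i|c_i|\le(1+C\eta)\,\mathbb EF^+(P)+C/N. \tag{5}$$

**Few observations are excluded.** Using the first $m=\lceil\eta N\rceil$ observations, fit the two coordinates of $V_i$ by least squares over the rounded classes. Let $e$ be the sum of the squared $L_2(P_X)$ errors of the two fits. By Hoeffding's inequality and a union bound, except with probability $1/N$,
$$e\le2c^2+C\sqrt{(Nc^2+\log N)/m}+C/N\le\eta^3,$$
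provided $c$ is small and $N$ is large.

For $i>m$ the fitted values at $X_i$ are $\mathcal H_i$-measurable. Markov's inequality gives
$$\mathbb P(G_i=0\mid\mathsf B,\tilde Z_{<i})\le\eta^{-2}\mathbb E(e\mid\mathsf B,\tilde Z_{<i})\le\eta+C\eta^{-2}\mathbb P(e>\eta^3\mid\mathsf B,\tilde Z_{<i}).$$
The last term has mean $O_\eta(1/N)$. Apply Markov's inequality to its average over $i$, and Chebyshev's inequality to the martingale part of $\sum_iG_i$. We obtain
$$\mathbb P\Big\{\sum_i(1-G_i)>5\eta N\Big\}\le C_\eta/N. \tag{6}$$

**The rule.** The quantities
$$A_i=\operatorname{Cov}(\tilde Y_i,\tilde T_i\mid\mathcal F_i),\qquad S_i=\operatorname{Var}(\tilde T_i\mid\mathcal F_i)\in[0,1]$$
are observable. The label has entropy at most $C\log N$. The chain rule and Pinsker's inequality show that the laws of $(\tilde T_i,\tilde Y_i)$ given $\mathcal F_i$ and given $\mathcal H_i$ have average expected total variation distance $O(\sqrt{\log N/N})$. Therefore
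$$\mathbb E\,\frac1N\sum_i|A_i-\bar\beta S_i-c_i|\le C\sqrt{\log N/N}. \tag{7}$$
Also $\mathbb E(S_i\mid\tilde Z_{<i})\ge v-C/N$. So $\sum_iS_i\ge(v-\eta)N$, except with probability $C_\eta/N$.

For every label $\mathsf b$ of positive posterior probability, the statistician can compute the indicators $G_i^{\mathsf b}$. Call $\mathsf b$ *regular* if at most $5\eta N$ of them vanish. Give it the interval with center $\bar\beta_{\mathsf b}$ and radius
$$\varrho_{\mathsf b}=\frac1{N(v-11\eta)}\sum_iG_i^{\mathsf b}\,|A_i-\bar\beta_{\mathsf b}S_i|.$$

Suppose $\sum_iS_i\ge(v-\eta)N$. Any two regular labels then satisfy $\sum_iG_i^{\mathsf b}G_i^{\mathsf b'}S_i\ge(v-11\eta)N$. The triangle inequality gives $|\bar\beta_{\mathsf b}-\bar\beta_{\mathsf b'}|\le\varrho_{\mathsf b}+\varrho_{\mathsf b'}$. The regular intervals thus meet pairwise and have a common point. Let $\widehat\beta$ be such a point, clipped to $[-3,3]$. Output zero if no label is regular or the variance condition fails.

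By (6), the loss is at most $\varrho_{\mathsf B}+1/N$, except with probability $C_\eta/N$. By (5) and (7), the average risk is at most
$$\frac{1+C\eta}{v-11\eta}\,\mathbb EF^+(P)+C_\eta\sqrt{\log N/N}.$$
Choose $\eta$ small in terms of $\delta$. ∎

## 6 A FIFTH MECHANISM NEAR CORRECT SPECIFICATION

On the symmetric rays $a=b=\phi s$, $s=t$, Theorem 1 is exact for $\phi=0$ and for $\phi\ge1/2$. The formula fails on most of the remaining interval, since $1/\sqrt5\approx0.447$.

**Theorem 6 (The four mechanisms are not always least favorable).** *Fix $0<\phi<1/\sqrt5$. Let $s=t\to0$, $Ns^2\to\infty$ and $a=b=\phi s$. Then $F=(s^2+3a^2)/2$, and*
$$\liminf\ v_-R_N/F>1.$$

In Section 4 the two approximants share the index $J_0$, whose entropy is charged to both classes. Here we draw two independent codebooks and let Nature use only pairs of words that happen to be correlated. The mutual information of the pair is charged once, to the sum of the two budgets. A shared index then hides the subspace in which the words act.

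*Proof.* The stated value of $F$ equals $\Psi(\frac12,\frac12)$. It is attained in Lemma 2 by $(\alpha_1,\gamma_1)=(2a,a)$, $(\alpha_2,\gamma_2)=(a,2a)$ and $\alpha_0^2=\gamma_0^2=(s^2-5a^2)/2$.

**One pair of letters.** Let $m>0$ be a small constant and put $\nu=e^{100}m^2$. Let $U_1,U_2$ take values in $\{0,\pm1\}$, with a joint law invariant under a common sign change, such that
$$\mathbb P(U_j\ne0)=m,\qquad \mathbb P(U_1U_2=1)=\nu,\qquad \mathbb P(U_1U_2=-1)=0.$$
For a constant $w\ge0$ define
$$\Theta=(\Theta^\mu,\Theta^\pi)=\sqrt{20}\,\{w(1,1)+U_1(2,1)+U_2(1,2)\}.$$
For $S\subseteq\{1,2\}$, let $\Theta_S=\mathbb E(\Theta\mid U_S)$, and let $\Theta'$ be a conditionally independent copy of $\Theta$ given $U_S$. Put
$$\chi_S=\log\mathbb E\exp\langle\Theta-\Theta_S,\Theta'-\Theta_S\rangle,\qquad \iota_S=\tfrac12\mathbb E|\Theta_S|^2+\chi_S.$$

We evaluate these quantities up to errors $O(m^3)$ that do not depend on $w$.

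- For $S=\emptyset$, the exponent is nonzero with probability at most $4m^2$. It exceeds $100$ only with probability $O(m^3)$. Thus $\chi_\emptyset\le4\nu+O(m^3)$.
- For $S=\{1\}$, we have $\mathbb E(U_2\mid U_1)=(\nu/m)U_1$. The exponent is $100$ times the product of two conditionally centered copies of $U_2$. The event $U_1=0$ contributes at most $\nu+O(m^3)$ to $e^{\chi_S}-1$. Given $U_1\ne0$, the linear term has mean zero and the quadratic remainder is $O(m^2)$. Thus $\chi_{\{1\}}\le\nu+O(m^3)$, and likewise for $\{2\}$.
- Summing $p\log(p/q)-p+q$ over the nine cells, with $p$ the joint law and $q$ the product law, gives $I(U_1;U_2)=\nu(99+\log2)+m^2+O(m^3)$.

Consequently, for small $m$,
$$\begin{aligned}\iota_\emptyset&\le20w^2+4\nu+O(m^3),&\iota_{\{j\}}&\le20w^2+50m+81\nu+O(m^3),\\ \iota_{\{1,2\}}&=20w^2+100m+80\nu,&I:=I(U_1;U_2)&\le100\nu.\end{aligned}$$
Set $H_0=20w^2+5\nu$ and $H_1=50m+90\nu$. For small $m$,
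$$\iota_\emptyset<H_0,\qquad \iota_{\{j\}}<H_0+H_1,\qquad \iota_{\{1,2\}}+I<H_0+2H_1,\qquad I<2H_1. \tag{8}$$

Since $\phi^2<1/5$, we can fix such an $m$ and then choose $w$ so that
$$20m+\nu=\phi^2K,\qquad K:=40w^2+100m+192\nu.$$
Put $d=\lfloor Ns^2/K\rfloor$, which tends to infinity. Then
$$F\sim\frac dN(20w^2+80m+97.5\,\nu),\qquad \mathbb E\Theta^\mu\Theta^\pi=20w^2+80m+100\,\nu. \tag{9}$$

**Classes and laws.** Fix a sequence of $d$ letter pairs, drawn from the support of $(U_1,U_2)$, whose empirical law is within $O(1/d)$ of the law of $(U_1,U_2)$. Let $\mathcal T$ be the set of its rearrangements. Let $\mathcal T_1,\mathcal T_2$ be the two projections of $\mathcal T$.

Draw $M_1=M_2=\lfloor e^{dH_1}\rfloor$ independent uniform words from each of $\mathcal T_1$ and $\mathcal T_2$. Give the covariate cube $M_0=\lfloor e^{dH_0}\rfloor$ blocks of $d$ coordinates.

Use the channel of Section 4 with a small fixed $\eta$, and put $\omega_0=v/L^2$. For a block $x=(x_k)_{k\le d}$ and a word pair in $\mathcal T$ with letters $\Theta_k$, define
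$$(\bar\mu,\bar\pi)=\operatorname{clip}\Big((N\omega_0)^{-1/2}\sum_k\Theta_kx_k\Big), \tag{10}$$
where each coordinate is clipped to $[-\eta,\eta]$. By Khintchine's inequality, the unclipped sums are $O(s)$ in every fixed $L_q$ norm. Clipping changes them by $O(s^2)$ in these norms. By permutation symmetry, $\omega$ and $\Delta$ do not depend on the block or the pair, and
$$\omega\to\omega_0,\qquad \Delta\sim\frac{L^2d}{vN}\,\mathbb E\Theta^\mu\Theta^\pi. \tag{11}$$

Let $\mathcal G_\mu$ contain $\pm L$ times each clipped sum of the form (10) with coefficients $\sqrt{20}(w+2U_{1k})$, over all blocks and all words of the first codebook. Define $\mathcal G_\pi$ in the same way from the second codebook.

For large $N$, each log-cardinality is at most $d(H_0+H_1)+\log2\le dK/2\le Ns^2/2$. Clipping is a contraction, so each squared approximation error is at most $(1+o(1))20md/N\le a^2$. All four certificates hold.

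**Indistinguishability.** Apply Lemma 3 with $W$ as in Section 4. Let $W_0$ be the $N\times d$ sign matrix of one block, and let $W_1,W_2$ be uniform on $\mathcal T_1,\mathcal T_2$. Take
$$f=\varphi\prod_{i\text{ active}}\Lambda_i,\qquad \varphi=\frac{|\mathcal T_1||\mathcal T_2|}{|\mathcal T|}\,\mathbf 1\{(W_1,W_2)\in\mathcal T\}.$$
Averaging over $W_0$ gives $f_{\{1,2\}}=\varphi$, and symmetry gives $f_{\{1\}}=f_{\{2\}}=1$. On $\mathcal T$, Stirling's formula gives $\log\varphi=dI+o(d)$.

It remains to treat $\{0\}\cup S$ for $S\subseteq\{1,2\}$. Let $\Phi_S$ be the average of $\prod_i\Lambda_i$ over pairs in $\mathcal T$, with the words in $S$ held fixed. Then $f_{\{0\}\cup S}=\Phi_S$, with an extra factor $\varphi$ when $S=\{1,2\}$.

Define $(\bar\mu^S,\bar\pi^S)$ by (10) with the letters $\Theta_{S,k}$, and put $\Lambda^S=1+\sigma\bar\pi^S+\ell\tau\bar\mu^S$. All these densities are bounded below by $1/2$. Each equals one plus its unclipped linear term, up to $O(s^2)$ in $L_3$. Consider two pairs in $\mathcal T$ that agree on $S$, with densities $\Lambda,\Lambda'$. Under uniform signs, and uniformly over such pairs,
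$$\mathbb E\frac{\Lambda\Lambda'}{\Lambda^S}=1+\frac1{N\omega_0}\sum_k\langle\Theta_k-\Theta_{S,k},\Theta_k'-\Theta_{S,k}\rangle+O(s^3), \tag{12}$$
$$\mathbb E\Lambda\log\Lambda^S=\frac1{N\omega_0}\sum_k\Big\{\langle\Theta_k,\Theta_{S,k}\rangle-\tfrac12|\Theta_{S,k}|^2\Big\}+O(s^3). \tag{13}$$

Note that $Ns^3=o(d)$. Also, $\mathcal T$ has probability $e^{-o(d)}$ under iid letters. Hence two uniform draws from $\mathcal T$, conditionally independent given the words in $S$, have density at most $e^{o(d)}$ relative to the corresponding iid letter law. Taking the product of (12) over active observations yields
$$\mathbb E_f\frac{\Phi_S}{\prod_i\Lambda_i^S}\le e^{d\chi_S+o(d)}.$$

By (13), under $\mathbb P_f$ the sum $\sum_i\log\Lambda_i^S$ has conditional mean $\frac d2\mathbb E|\Theta_S|^2+o(d)$ given the words. Its conditional variance is $O(d)$. The Markov and Chebyshev inequalities therefore give $\log\Phi_S\le d\iota_S+o(d)$ with probability tending to one.

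By (8) and Lemma 3, $\mathbb E|\bar f-1|\to0$ for both labels. Fix codebooks for which this convergence holds for both. The total weight $\mathbb E_{Q^N}\bar f$ then tends to one. After normalization, $\bar f$ is the likelihood ratio of a mixture of admissible laws, and both mixtures approach $Q^N$ in total variation.

Equations (3), (9) and (11) give
$$\liminf\frac{vR_N}F\ge(1-\eta)^2\,\frac{20w^2+80m+100\,\nu}{20w^2+80m+97.5\,\nu}.$$
This exceeds one for small $\eta$. ∎

## 7 RELATED WORK, LIMITATIONS, AND CONCLUSION

Gu (2025) posed the four-budget problem. Gu et al. (2026) and Gu (2026) gave upper bounds and partial lower bounds. The closest works are Anonymous (2026) and Hu & Simchi-Levi (2026). The four placements of a hidden direction in Lemma 2 are theirs. Section 4 superposes them at the exact covering threshold.

Product lower bounds for fixed pilots appear in Balakrishnan et al. (2026) and Jin et al. (2025). Liu et al. (2026) show that rate optimality need not imply admissibility. The question of exact minimax constants follows Pinsker (1980).

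Several tools come from information theory.

- Bounding prediction error through the chain rule is classical (Yang & Barron, 1999), and Russo & Zou (2016) bound bias by mutual information.
- Bubeck et al. (2015) combine a Bayesian information argument with minimax duality.
- The sharp hiding threshold for orthogonal dictionaries is an all-or-nothing phenomenon (Niles-Weed & Zadik, 2020).
- Selecting correlated pairs from independent codebooks is due to Marton (1979) and El Gamal & Cover (1982).
- Gács & Körner (1973) showed that correlation need not come from a shared index.

Our contributions are the formula, the matching certificate and adaptive bound, and the construction showing that the formula is not universal.

**Limitations.** The constant concerns cardinality certificates, and we do not determine its Rademacher analogue. Outside the two cases of Theorem 1, we determine it only within a factor $2/\sqrt3$. The excess proved in Theorem 6 is strictly positive but numerically tiny. The hard laws have zero treatment variance on part of the covariate space, which the model permits; a pointwise variance condition could change the constant. The rule of Theorem 4 is obtained from a minimax theorem, and we give no efficient algorithm.

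**Conclusion.** For small budgets with dominant nuisance error, $F/v_-$ limits every improvement of the four-certificate guarantee over finite classes. The limit is attained over the range of Theorem 1. On the symmetric rays with $0<a/s<1/\sqrt5$, correlated classes make the problem strictly harder.

## A THE TWO PROGRAMS

**Proof of Lemma 2.** Call the maximum $G$. In the variables $\alpha_j^2,\gamma_j^2$, the objective is concave and the constraints are linear. For positive budgets, Slater's condition gives
$$G=\min\tfrac12(ps^2+rt^2+\kappa a^2+\kappa'b^2),$$
over nonnegative multipliers satisfying
$$p+r\ge1,\qquad p(p+\kappa')\ge1,\qquad r(r+\kappa)\ge1,\qquad \kappa\kappa'\ge1.$$

Given feasible multipliers, let $p_0,r_0\in(0,1)$ solve $p_0^{-1}-p_0=\kappa'$ and $r_0^{-1}-r_0=\kappa$. Then $p_0\le p$ and $r_0\le r$. If $p_0+r_0\ge1$, then $(p_0,r_0)\in\mathcal D$. Otherwise the segment from $(p_0,r_0)$ to $(p,r)$ contains a point with coordinate sum one, and that point lies in $\mathcal D$. In either case $\Psi$ at the chosen point is at most the dual objective. Thus $G\ge F$. This extends to zero budgets, because $F$ is monotone and $G$ is continuous from above by compactness.

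Conversely, each point of $\mathcal D$ with $pr>0$ gives feasible multipliers, so $G\le\Psi(p,r)$ by weak duality. The point $(1,0)$ has finite value only if $a=0$, and then $G\le s^2/2=\Psi(1,0)$. The point $(0,1)$ is symmetric. ∎

**The factor $2/\sqrt3$.** Suppose a minimizer $(p,r)\in\mathcal D$ has $k<0$. Multiply it by $(p^2+pr+r^2)^{-1/2}$. This factor lies in $(1,2/\sqrt3]$, because $p^2+pr+r^2\ge\frac34(p+r)^2\ge\frac34$. The new point has $k=0$ and lies in $\mathcal D^+$. The first two terms of $\Psi$ grow by this factor, and the last two do not increase.

**Case 1 of Theorem 1.** The function $\Psi$ is convex and separable. A minimizer $(p_*,r_*)$ over $[0,1]^2$ has $p_*=1$ if $2b^2\ge s^2$, and $p_*^2/(1+p_*^2)=b^2/s^2$ otherwise. The same holds for $r_*$ with $(a,t)$.

We check that $k(p_*,r_*)\ge0$. This is clear if either coordinate is one. Otherwise put $z=p_*r_*$, so that the hypothesis reads $p_*^2+r_*^2+3z^2\ge1$. If $z\le1/3$, then $k\ge z-3z^2\ge0$. If $z>1/3$, then $k\ge3z-1>0$.

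Now suppose a minimizer over $\mathcal D$ has $k<0$. The segment joining it to $(p_*,r_*)$ meets $\{k=0\}\subset\mathcal D^+$, and by convexity $\Psi$ is no larger there. Hence $F^+=F$.

**Case 2 of Theorem 1.** Let $a=0$ and $s\le t$. On $\mathcal D$ we have $\Psi\ge(p+r)s^2/2\ge s^2/2=\Psi(1,0)$, and $(1,0)\in\mathcal D^+$. The other case is symmetric.

**The table in Section 1.** The first three rows follow directly from Lemma 2 and Case 2. In the last row, $\Psi=a^2(p^{-1}+r^{-1})/2$. With $\kappa,\kappa'$ as in Lemma 5, $p^{-1}=(\kappa'+\sqrt{\kappa'^2+4})/2$ is convex and increasing in $\kappa'$, and likewise $r^{-1}$ in $\kappa$. The constraint $\kappa\kappa'\ge1$ forces $\kappa+\kappa'\ge2$. The minimum is therefore at $\kappa=\kappa'=1$, which corresponds to a point of $\mathcal D$, and it equals $(1+\sqrt5)a^2/2$.
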